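\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,booktabs,tabularx}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\cc}{\mathfrak{c}}

\title{Modal Coherence and Space--Time Information Exchange:\\
Worst-Case History Lengths for Unitary Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A sensor history separates two modes of a linear system either because their frequencies differ or because the sensors respond to them differently. For unitary dynamics with $r$ sensed modes, sensor coherence $\rho$, and frequency separation $\delta$, Reza and Faraji guarantee that a history can replace a spatial array after an overhead of order $r\rho/\delta$ samples. This work establishes how far that guarantee can be improved, by answering three questions. First, when does the state become observable? Every diagonalizable system with distinct eigenvalues and all modes sensed is observable from $1+\lfloor 2\rho(r-1)/(1+\rho)\rfloor$ samples, however close its eigenvalues are. Complex unitary systems attain this bound on explicit parameter ranges, and attain it asymptotically whenever $\rho\to0$ and $\rho r\to\infty$. Second, how much information do short histories carry? For unitary dynamics with fixed $r$ and $\rho$, apart from at most $r-1$ values of $\rho$, the worst-case information in $L\ge\nu$ samples has order $L\min\{1,L\delta\}^{2\nu-2}$, where $\nu$ is the worst-case observability index. Third, what can be guaranteed in every dimension? As $\rho\to0$ and $\delta/\rho\to0$, the critical history length is asymptotic to $(2/\cc)\rho/\delta$, where $\cc$ is a Fourier extremal constant from the theory of prime gaps. The overhead for any information level is at most $(\rho/\delta)(4\pi^{-2}\log\min\{r,1/\rho\}+9)$, up to rounding, and the coefficient $4\pi^{-2}$ cannot be reduced.
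\end{abstract}

\section{Introduction}
\label{sec:intro}

When a wave field is recorded at a few locations, the recording time has to compensate for the missing sensors. Two mechanisms make this possible. Modes with different frequencies drift out of phase, and modes with different shapes leave different signatures on the array. The first is measured by the frequency separation $\delta$. The second is measured by the coherence $\rho$, the largest normalized overlap between two signatures. Recovery from such records is the subject of dynamical sampling \cite{ACMT}.

Reza and Faraji \cite{RF} compare the information operator $K_L$ of a history of length $L$ with the operator $K_{\mathcal S}$ of an instantaneous reference array. For unitary dynamics with $r$ modes, their Theorem~5 gives $K_L\succeq\alpha K_{\mathcal S}$ once
\begin{equation}
L\ \ge\ \tau+\frac{(r-1)\rho}{\sin\pi\delta},
\qquad
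\tau=\frac{\alpha\,\lambda_{\max}(K_{\mathcal S})}{q_{\min}},
\label{eq:RF}
\end{equation}
where $q_{\min}$ is the weakest modal coupling. The term $\tau$ is needed even for orthogonal signatures. The second term, which we call the overhead, pays for interference between modes.

Several established theories treat one of the two mechanisms. The inequality of Montgomery and Vaughan \cite{MV}, applied to each sensor, bounds the overhead by $1/\delta$ without using coherence; see also \cite{Ingham,Moitra}. For $L\delta<1$, super-resolution theory gives the worst-case order $L(L\delta)^{2r-2}$ for the information from one sensor \cite{DN,BDGY,LL}. Liu et al.\ \cite{Liu} show that several incoherent channels improve resolution, but their bound requires linearly independent signatures, and hence at least $r$ channels. Coherence alone implies that a linear dependence involves at least $1+1/\rho$ signatures \cite{DE}. With the Kruskal-rank lemma for Khatri--Rao products \cite{SB}, this gives observability once $L\ge r+1-\lceil1/\rho\rceil$. The classical condition $L\ge r+1-\operatorname{rank}C$, for a sensor matrix $C$, is similar. At fixed $\rho$, both leave a worst-case requirement of $r-o(r)$ samples. The present study concerns the combined effect:

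\emph{If only the number of modes, their coherence, and their separation are known, what is the shortest history that is certain to supply a prescribed amount of information in every direction?}

There are four contributions: \textbf{(i)} for distinct eigenvalues, history length and incoherence are shown to multiply, in that a state hidden for $L$ steps involves at least $1+\frac L2(1+1/\rho)$ modes, and unitary examples show that the factor $\frac12$ is optimal; \textbf{(ii)} for fixed $r$ and all but finitely many $\rho$, the worst-case observability index is shown to replace $r$ in the super-resolution exponent; \textbf{(iii)} the dimension-free critical length is identified, including its constant, in the limit $\rho\to0$, $\delta/\rho\to0$, with cyclic advection as an extremal system; and \textbf{(iv)} the factor $r-1$ in Eq.~\ref{eq:RF} is replaced by $\frac4\pi\log\min\{r,1/\rho\}+9\pi$, in which $\frac4\pi$ is optimal.

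We are not aware of an earlier observability bound proportional to $\rho r$, or of matching bounds for the joint dependence on coherence and separation. The sources of the individual techniques are given where they are used.

\section{Conceptual and mathematical background}
\label{sec:background}

This section reduces information exchange to an extremal problem for one normalized matrix. We write $e(x)=e^{2\pi ix}$, $\norm{x}_{\mathbb T}=\operatorname{dist}(x,\mathbb Z)$, and $\log_+x=\max\{0,\log x\}$.

\paragraph{Modes, signatures, and coherence.}
Let $X_{t+1}=AX_t$ be observed through $C$, with noise covariance $R\succ0$ and noise independent across time. Assume that $A$ has eigenvectors $v_1,\dots,v_r$ forming a basis, with distinct eigenvalues $z_j$, and that $Cv_j\ne0$ for every $j$. The signature $b_j$ is $R^{-1/2}Cv_j$ normalized to unit length. Accordingly, a \emph{system} is a list of $r\ge2$ distinct nodes $z_j\in\mathbb C$ and unit vectors $b_j\in\mathbb C^m$. Its coherence is $\max_{j\ne k}|b_j^*b_k|$, and $\rho\in(0,1]$ denotes an upper bound for it. The output of a modal state $a\in\mathbb C^r$ and the normalized Gramian $W_L$ are defined by
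\begin{equation}
y(t)=\sum_{j=1}^r a_jz_j^tb_j,
\qquad
a^*W_La=\sum_{t=0}^{L-1}\norm{y(t)}^2 .
\label{eq:W}
\end{equation}
As in \cite[Sec.~5.2]{RF}, modal coordinates are complex and the sensor count $m$ is unrestricted. All sufficient conditions below apply to real systems by complexification.

\paragraph{Observability index.}
The index of a system is the least $L\ge1$ with $W_L\succ0$. A state lies in $\ker W_L$ exactly when
\begin{equation}
\sum_j a_jf(z_j)b_j=0
\qquad\text{for every polynomial $f$ with }\deg f<L .
\label{eq:kernel}
\end{equation}
A nonzero solution has more than $L$ nonzero entries, since otherwise a Lagrange polynomial would isolate one of them. The index is therefore at most $r$.

\paragraph{Worst-case quantities.}
A system is \emph{unitary} if $z_j=e(x_j)$ with $x_j$ real. Its separation is $\min_{j\ne k}\norm{x_j-x_k}_{\mathbb T}$, and every diagonal entry of $W_L$ equals $L$. Let $\nu(r,\rho)$ be the largest index of a unitary system with $r$ modes and coherence at most $\rho$. For $0<\delta\le1/r$ and $\tau>0$, define
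\[
\Lambda_L=\Lambda_L(r,\rho,\delta)=\inf\lambda_{\min}(W_L),
\qquad
L^*(\tau)=\min\{L:\Lambda_L\ge\tau\},
\]
where the infimum runs over such systems with separation at least $\delta$.

\paragraph{Relation to information exchange.}
In \cite[Theorem~5]{RF}, the prior is diagonal in the orthonormal modal basis, with variances $p_j$. With $q_j=p_j\norm{R^{-1/2}Cv_j}^2$, the information operator in that basis is
\[
K_L=\operatorname{diag}(q_j)^{1/2}\,W_L\,\operatorname{diag}(q_j)^{1/2}.
\]
For $\tau$ as in Eq.~\ref{eq:RF}, the condition $W_L\succeq\tau I$ implies $K_L\succeq\alpha K_{\mathcal S}$. The two are equivalent when the $q_j$ are equal and $K_{\mathcal S}$ is a multiple of $I$. Thus $L^*(\tau)$ is the best guarantee that can be expressed through the parameters of Eq.~\ref{eq:RF}. Table~\ref{tab:notation} collects the notation.

\begin{table}[t]
\centering
\caption{Principal quantities.}
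\label{tab:notation}
\begin{tabularx}{\linewidth}{@{}lX@{}}
\toprule
Symbol & Meaning\\
\midrule
$r,\ \rho,\ \delta$ & Number of modes, coherence bound, and separation bound\\
$W_L$ & Gramian of $L$ samples with unit signatures\\
$\nu(r,\rho)$ & Worst-case observability index of unitary systems\\
$\Lambda_L$ & Worst-case smallest eigenvalue of $W_L$\\
$L^*(\tau)$ & Worst-case exchange length at information level $\tau$\\
\bottomrule
\end{tabularx}
\end{table}

\section{Observability without spectral separation}
\label{sec:index}

Exchange with a full-rank reference requires observability. The first theorem bounds the time needed for it using coherence alone.

\begin{theorem}[Coherence and the observability index]
\label{thm:index}
Let $r\ge2$ and $0<\rho\le1$.
\begin{enumerate}[label=(\roman*)]
\item \textbf{\textup{Size of a hidden state.}}
In any system with coherence at most $\rho$, unitary or not, the number $s$ of nonzero entries of a nonzero $a\in\ker W_L$ satisfies
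\begin{equation}
s\ge1+\frac L2\Bigl(1+\frac1\rho\Bigr).
\label{eq:support}
\end{equation}
For odd $L$, the stronger bound $s\ge\frac{L+1}2(1+1/\rho)$ holds. In particular, the index is at most $1+\lfloor2\rho(r-1)/(1+\rho)\rfloor$.

\item \textbf{\textup{Unitary examples.}}
If $k\ge2$ is an integer and $\rho>1/(2k-1)$, some unitary system with $r$ modes and coherence at most $\rho$ has index at least $\lfloor r/k\rfloor$. It can be chosen with $O_{k,\rho}(\log r)$ sensors.

\item \textbf{\textup{Worst-case index.}}
One has
\begin{equation}
\Bigl\lfloor\frac{2\rho r}{1+3\rho}\Bigr\rfloor
\le\nu(r,\rho)\le
1+\Bigl\lfloor\frac{2\rho(r-1)}{1+\rho}\Bigr\rfloor ,
\label{eq:nu}
\end{equation}
so $\nu(r,\rho)\sim2\rho r$ as $\rho\to0$ and $\rho r\to\infty$. If $r=kN$ with integers $k,N\ge2$ and
\begin{equation}
\frac N{2r-N}<\rho<\frac N{2r-N-2},
\label{eq:exact}
\end{equation}
then the upper bound is attained and $\nu(r,\rho)=N$.
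\end{enumerate}
\end{theorem}

\begin{proof}
For (i), let $J$ be the support of $a$, so that $s=|J|>L$. Suppose first that $L=2n+1$. For a polynomial $g$ of degree at most $n$, use $f=g^2$ in Eq.~\ref{eq:kernel} and take the inner product with $b_j$. This gives
$|a_j||g(z_j)|^2\le\rho\sum_{k\ne j}|a_k||g(z_k)|^2$, or equivalently
\begin{equation}
|a_j||g(z_j)|^2\le\frac\rho{1+\rho}\sum_{k\in J}|a_k||g(z_k)|^2 .
\label{eq:leverage}
\end{equation}
The vectors $(|a_k|^{1/2}g(z_k))_{k\in J}$ form a subspace $\mathcal E\subset\mathbb C^J$. Its dimension is $n+1$, because $J$ contains more than $n$ distinct nodes. The orthogonal projection $\Pi$ onto $\mathcal E$ has diagonal entries
\[
\Pi_{jj}=\max\{|v_j|^2:v\in\mathcal E,\ \norm v=1\}\le\frac\rho{1+\rho},
\]
by Eq.~\ref{eq:leverage}. Taking the trace gives $s\ge(n+1)(1+1/\rho)$. This is the bound for odd $L$, and it implies Eq.~\ref{eq:support} because $1+1/\rho\ge2$.

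If $L=2n+2$, fix $j_0\in J$. The state with entries $a_j(z_j-z_{j_0})$ lies in $\ker W_{2n+1}$ and has $s-1>0$ nonzero entries. Hence $s-1\ge(n+1)(1+1/\rho)$, which is Eq.~\ref{eq:support}. The index bound follows from $s\le r$.

For (ii), put $N=\lfloor r/k\rfloor$ and $\rho_0=1/(2k-1)$. We may assume $N\ge2$. For each $i\le N$, let $w_{i1},\dots,w_{ik}$ be the unit vertices of a regular simplex, so that they sum to zero and have mutual inner products $-1/(k-1)$. Place the simplices in mutually orthogonal subspaces, all orthogonal to a unit vector $w_0$, and set
\[
b_{il}^0=\sqrt{\rho_0}\,w_0+\sqrt{1-\rho_0}\,w_{il}.
\]
Two of these unit vectors have inner product $\rho_0$ if their first indices differ, and $\rho_0-(1-\rho_0)/(k-1)=-\rho_0$ otherwise.

Choose distinct $\zeta_1,\dots,\zeta_N$ on the unit circle. The numbers $\gamma_i=\prod_{i'\ne i}(\zeta_i-\zeta_{i'})^{-1}$ satisfy $\sum_i\gamma_i\zeta_i^t=0$ for $0\le t\le N-2$. The vectors $u_{il}=\gamma_ib_{il}^0$ therefore obey
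\begin{equation}
\sum_{i,l}\zeta_i^tu_{il}=k\sqrt{\rho_0}\,w_0\sum_i\gamma_i\zeta_i^t=0,
\qquad 0\le t\le N-2 .
\label{eq:moments}
\end{equation}
Now choose distinct nodes $z_{il}$ on the circle with $z_{i1}=\zeta_i$ and $|z_{il}-\zeta_i|\le\eps$. Replacing $\zeta_i$ by $z_{il}$ on the left of Eq.~\ref{eq:moments} leaves residuals of size $O(\eps)$. The Vandermonde matrix $(\zeta_i^t)_{i\le N-1,\,0\le t\le N-2}$ is invertible and does not depend on $\eps$. The residuals can thus be cancelled exactly by adding vectors of size $O(\eps)$ to $u_{11},\dots,u_{N-1,1}$.

Use the normalized corrected vectors as signatures, and their norms as the state. Then $W_{N-1}$ is singular, and the coherence is at most $(\rho_0+\rho)/2$ for small $\eps$. Give the remaining $r-kN$ modes new nodes on the circle and new orthogonal signatures.

To reduce the number of sensors, apply the Johnson--Lindenstrauss lemma \cite{JL} to the real and imaginary parts of the signatures. For $0<\eps'<1$, it gives a linear map into dimension $O(\eps'^{-2}\log r)$ that changes each $b_j^*b_{j'}$ by at most $\eps'$. A linear map preserves Eq.~\ref{eq:kernel}. If $\eps'$ is a sufficiently small multiple of $\rho-\rho_0$, the renormalized images have coherence at most $\rho$.

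For (iii), the upper bound in Eq.~\ref{eq:nu} is (i). The lower bound is (ii) with $k=\lfloor(1+\rho)/(2\rho)\rfloor+1\le(1+3\rho)/(2\rho)$. In Eq.~\ref{eq:exact}, the left inequality reads $\rho>1/(2k-1)$, so $\nu\ge N$. The right inequality reads $2\rho(r-1)/(1+\rho)<N$, so the upper bound is at most $N$.
\end{proof}

At $L=1$, part (i) is the bound of Donoho and Elad \cite{DE}. At $\rho=1$, it is the invertibility of Vandermonde matrices. The Kruskal-rank argument adds these two effects, whereas Eq.~\ref{eq:support} multiplies them.

The closest method is that of Bukh and Cox \cite{BC}, who bound coherence through an $\ell_1$ inequality on the kernel of a Gram matrix. The block Gram matrix of the vectors $b_{il}^0$ is also of the type they use. For an arbitrary $L$-dimensional kernel, such inequalities gain only about $\sqrt L$; compare \cite[Theorems~1.6 and~1.7]{WY}. Here the dynamics places weighted squares of polynomials in the kernel. The classical trace identity for Christoffel functions \cite{Nevai} then applies and gives a gain linear in $L$.

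\section{Short histories and the super-resolution exponent}
\label{sec:short}

An observable direction may still receive very little information. This section shows that the worst-case index also determines how fast information is lost as frequencies approach one another. The function $\nu(r,\cdot)$ is nondecreasing with values in $\{1,\dots,r\}$, and we extend it as a constant beyond $\rho=1$. Its right limit
\[
\nu^+(r,\rho)=\lim_{\rho'\downarrow\rho}\nu(r,\rho')
\]
equals $\nu(r,\rho)$ except at no more than $r-1$ values of $\rho$. It satisfies Eq.~\ref{eq:nu} for every $\rho\in(0,1]$.

\begin{proposition}[Invariance under M\"obius maps]
\label{prop:mobius}
The index of a system is unchanged if the signatures are kept and the nodes are moved by a M\"obius map with no pole at a node. Hence $\nu(r,\rho)$ is also the largest index among systems with $r$ real nodes and coherence at most $\rho$.
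\end{proposition}

\begin{proof}
Let $\psi$ be the map and $d(z)$ its denominator. The transformation $f\mapsto d^{L-1}\cdot(f\circ\psi)$ is a bijection of the polynomials of degree less than $L$. By Eq.~\ref{eq:kernel}, multiplying $a_j$ by $d(z_j)^{L-1}$ maps one kernel onto the other. Finally, M\"obius maps carry any finite subset of the circle into the real line, and conversely.
\end{proof}

\begin{proposition}[From observability to stability]
\label{prop:stable}
Let $n=\nu^+(r,\rho)$. Consider a system of coherence at most $\rho$ whose nodes all lie on the unit circle or all lie in $[-1,1]$. If their pairwise distances are at least $\Delta\in(0,1]$, then
\[
W_n\succeq c\,\Delta^{2n-2}I,
\]
where $c>0$ depends only on $r$ and $\rho$.
\end{proposition}

\begin{proof}
Fix $\rho'>\rho$ with $\nu(r,\rho')=n$. Choose $\eps\in(0,1)$ so that moving unit vectors by at most $\eps$, and then renormalizing, increases their coherence by at most $\rho'-\rho$. Let $a$ be a state, scaled and relabelled so that $|a_1|=\max_j|a_j|=1$. Let $B$ have columns $b_j$, and let $Z$ be the $r\times n$ matrix with entries $a_jz_j^t$, $0\le t<n$. Put
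\[
E=\norm{BZ}_F=(a^*W_na)^{1/2}.
\]

We claim that $\sigma_{\min}(Z)\le E/\eps$. Otherwise $Z$ has full column rank, and $B'=B-BZZ^\dagger$ satisfies $B'Z=0$ and $\norm{B'-B}_2\le E/\sigma_{\min}(Z)<\eps$. Normalizing the columns of $B'$ gives a system of coherence at most $\rho'$ with $W_n$ singular. In view of Proposition~\ref{prop:mobius}, this contradicts $\nu(r,\rho')=n$.

There is therefore a polynomial $f(z)=f_0\prod_{i=1}^d(z-\zeta_i)$, with $d<n$ and coefficient vector of Euclidean norm one, such that $|a_jf(z_j)|\le E/\eps$ for every $j$. Its normalization implies $|f_0|\prod_i(1+|\zeta_i|)\ge1$. Let $\zeta_i'$ be a node nearest to $\zeta_i$. Every node $z$ satisfies $|z-\zeta_i'|\le\min\{2,2|z-\zeta_i|\}$, and so
\[
(1+|\zeta_i|)\,|z-\zeta_i'|\le(2+|z-\zeta_i|)\,|z-\zeta_i'|\le6|z-\zeta_i| .
\]
It follows that $\tilde f(z)=\prod_i(z-\zeta_i')$ obeys $|a_j\tilde f(z_j)|\le6^dE/\eps$ for every $j$.

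Write $\tilde f=(z-z_1)^sg$ with $g(z_1)\ne0$. Then $|g(z_1)|\ge\Delta^{d-s}$, and $|a_jg(z_j)|\le6^d\Delta^{-s}E/\eps$ for $j\ne1$. The coefficients of $g$ have absolute sum at most $2^d$, so $\norm{\sum_ja_jg(z_j)b_j}\le2^dE$. Isolating the term $j=1$ gives
\[
\Delta^{d-s}\le2^dE+r\,6^d\Delta^{-s}E/\eps .
\]
Thus $\Delta^{n-1}\le\Delta^d\le(r+1)6^nE/\eps$. Since $\norm a^2\le r$, the result follows.
\end{proof}

\begin{theorem}[Worst-case information for closely spaced frequencies]
\label{thm:short}
Fix $r$ and $\rho$, and write $\nu=\nu(r,\rho)$ and $\nu^+=\nu^+(r,\rho)$. There are $c_1,c_2>0$, depending only on $r$ and $\rho$, such that
\begin{equation}
c_1L\min\{1,L\delta\}^{2\nu^+-2}
\le\Lambda_L\le
c_2L\min\{1,L\delta\}^{2\nu-2}
\label{eq:short}
\end{equation}
for all $0<\delta\le1/r$ and $L\ge\nu^+$. If $\nu^+=\nu$, then uniformly for $1\le\tau\le1/\delta$,
\begin{equation}
L^*(\tau)\asymp_{r,\rho}\frac{(\tau\delta)^{1/(2\nu-1)}}{\delta}.
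\label{eq:shortL}
\end{equation}
\end{theorem}

\begin{proof}
For the lower bound, put $n=\nu^+$. If $n\le L<4n$, apply Proposition~\ref{prop:stable} with $\Delta=\delta$ and use $W_L\succeq W_n$. Otherwise set
\[
D=\Bigl\lfloor\frac L{4n}\Bigr\rfloor\ge\frac L{8n},
\qquad d=\min\{1,D\delta\},
\qquad T=\binom r2 .
\]

We first construct a filter that spreads the nodes apart. For a pair $j<k$, let $\xi=\norm{x_j-x_k}_{\mathbb T}$ and $h=\min\{D,\lfloor1/(2\xi)\rfloor\}$. Then $\min\{D\delta,1/4\}\le h\xi\le1/2$, so $|e(hx_j)-e(hx_k)|\ge4h\xi\ge d$. For a suitable phase $\theta$, the values of $\phi_{jk}(x)=\cos(2\pi hx+\theta)$ at $x_j$ and $x_k$ differ by at least $d$. Let
\[
\phi=T^{-1}\sum_{j<k}\gamma_{jk}\phi_{jk},
\]
with the $\gamma_{jk}$ independent and uniform on $[-1,1]$, and put $\Delta=d/(2T^2)$. Conditioning on all coefficients except $\gamma_{jk}$ shows that $|\phi(x_j)-\phi(x_k)|<\Delta$ has probability at most $1/(2T)$. By a union bound, we can fix $\phi$ so that the points $\phi(x_j)\in[-1,1]$ have pairwise distances at least $\Delta$.

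For $0\le i<n$, define $y_i(t)=\sum_ja_je(tx_j)\phi(x_j)^ib_j$. Proposition~\ref{prop:stable}, applied to the nodes $\phi(x_j)$ and the state $(a_je(tx_j))_j$, gives
\begin{equation}
\sum_{i<n}\norm{y_i(t)}^2\ge c\,\Delta^{2n-2}\norm a^2
\qquad\text{for every }t.
\label{eq:filtered}
\end{equation}
The Fourier coefficients of $\phi^i$ are supported in $[-nD,nD]$ and have absolute sum at most one. The signal $y_i$ is the combination of translates of $y$ with these coefficients. By the triangle inequality,
\[
\sum_{t=nD}^{L-1-nD}\norm{y_i(t)}^2\le a^*W_La .
\]
Summing Eq.~\ref{eq:filtered} over this range, which contains at least $L/2$ integers, yields $n\,a^*W_La\ge\frac L2c\,\Delta^{2n-2}\norm a^2$. This proves the lower bound.

We prove the upper bound for every $L\ge1$. Since $\Lambda_L\le L$, we may assume $\nu\ge2$. By Proposition~\ref{prop:mobius}, there are real nodes $s_j\ge0$ with minimum spacing one, signatures of coherence at most $\rho$, and a unit vector $a$ such that
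\[
\sum_ja_js_j^ib_j=0,\qquad0\le i\le\nu-2 .
\]
Fix this choice, which depends only on $r$ and $\rho$. If $\delta\le1/(2\max_js_j)$, the frequencies $x_j=\delta s_j$ have separation $\delta$. In the Taylor expansion of $e(t\delta s_j)$, all terms of degree below $\nu-1$ cancel in $y(t)$. Hence $\norm{y(t)}=O_{r,\rho}((t\delta)^{\nu-1})$ and $\Lambda_L=O_{r,\rho}(L(L\delta)^{2\nu-2})$. For larger $\delta$, or for $L\delta\ge1$, the bound $\Lambda_L\le L$ suffices.

Finally, let $L_0$ be the right side of Eq.~\ref{eq:shortL} and let $\Psi(L)=L\min\{1,L\delta\}^{2\nu-2}$. Then $1\le L_0\le1/\delta$, $\Psi(L_0)=\tau$, and $\Psi(L)/L$ is nondecreasing. So $\Lambda_L\ge\tau$ when $L/L_0$ exceeds a large constant, and $\Lambda_L<\tau$ when it is below a small one.
\end{proof}

The filter $\phi$ takes the place of the decimation step in \cite{BDGY}. Compared with the single-sensor law, the number of modes in the exponent is replaced by $\nu$, which is about $2\rho r$ for small $\rho$ and large $\rho r$. No linear independence of the signatures is needed.

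\section{Dimension-free exchange: critical length and optimal overhead}
\label{sec:long}

The constants in Theorem~\ref{thm:short} depend on $r$. We now seek estimates that are uniform in the dimension. Both results in this section use Ingham's method of weighted windows \cite{Ingham}.

For a finitely supported $\omega:\mathbb Z\to\mathbb R$, write $\widehat\omega(x)=\sum_t\omega(t)e(tx)$. If $\omega\le\mathbf 1_{\{0,\dots,L-1\}}$ and the system is unitary, expanding $\sum_t\omega(t)\norm{y(t)}^2$ gives
\begin{equation}
a^*W_La\ge\widehat\omega(0)\norm a^2-\rho\sum_{j\ne k}|a_j||a_k|\,|\widehat\omega(x_k-x_j)| .
\label{eq:window}
\end{equation}
We will also use that the norm of a symmetric matrix with nonnegative entries is at most its largest row sum.

\subsection{Critical length and cyclic advection}

For $F\in L^1(\mathbb R)$, let $\widehat F(t)=\int F(x)e(-tx)\,dx$. Define
\begin{equation}
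\cc=\sup\frac{F(0)}{\norm F_1},
\label{eq:cms}
\end{equation}
over all nonzero, even, continuous, integrable $F:\mathbb R\to\mathbb R$ with $\widehat F(t)\le0$ for $|t|\ge1$. This is the constant $\mathcal C^+(\infty)$ introduced by Carneiro, Milinovich, and Soundararajan in their work on prime gaps. They prove that $1.0818<\cc<1.2$, and that the supremum is unchanged if $\widehat F$ is required to be smooth and compactly supported \cite[Theorems~1 and~2, Sec.~4.1]{CMS}. In particular, $1.66<2/\cc<1.85$.

\begin{theorem}[Dimension-free critical length]
\label{thm:critical}
For every positive $\beta\ne2/\cc$ there is $\eps>0$ such that the following holds whenever $0<\rho\le\eps$ and $0<\delta\le\eps\rho$.
\begin{enumerate}[label=(\roman*)]
\item \textbf{\textup{Above the threshold.}}
If $\beta>2/\cc$, then $\Lambda_L\ge c_\beta L$ for all $L\ge\beta\rho/\delta$ and all $2\le r\le1/\delta$, where $c_\beta>0$ depends only on $\beta$.
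\item \textbf{\textup{Below the threshold.}}
If $\beta<2/\cc$, the cyclic shift on $r=\lfloor1/\delta\rfloor$ sites admits an array of point sensors, with possibly unequal noise variances, whose coherence is at most $\rho$ and for which $W_L$ is singular for all $L\le\beta\rho/\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), choose an admissible $F$ with $g=\widehat F$ smooth and compactly supported and with $F(0)/2>\norm F_1/\beta$. Multiply it by a positive constant so that $g\le1$. Put $h=L/2$, $t_0=(L-1)/2$, and $\omega(t)=g((t-t_0)/h)$. Then $\omega\le\mathbf 1_{\{0,\dots,L-1\}}$. Comparison of a sum with an integral, and Poisson summation, give
\[
\widehat\omega(0)\ge hF(0)-\norm{g'}_1,
\qquad
|\widehat\omega(x)|\le\sum_{n\in\mathbb Z}h\,|F(h(x+n))| .
\]
For fixed $j$, the real numbers $x_k-x_j+n$ are $\delta$-separated. On any such set, Gallagher's inequality \cite{Gallagher} states that $\sum|f|\le\delta^{-1}\norm f_1+\norm{f'}_1$. Applying it to $f(x)=hF(hx)$ bounds the row sums in Eq.~\ref{eq:window} by $\delta^{-1}\norm F_1+h\norm{F'}_1$. Therefore
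\[
\frac{\Lambda_L}L\ge\frac{F(0)}2-\frac{\norm F_1}\beta-\frac{\norm{g'}_1}L-\frac{\rho\norm{F'}_1}2 .
\]
Since $L\ge\beta/\eps$ and $\rho\le\eps$, the right side exceeds a positive constant once $\eps$ is small.

For (ii), let $(AX)(n)=X(n+1)$ on $\mathbb Z/r\mathbb Z$. Its frequencies are $j/r$, with separation $1/r\ge\delta$. Given a probability vector $\mu$, place a point sensor with noise variance $1/(r\mu(n))$ at each site with $\mu(n)>0$. The signatures are $b_j=(\mu(n)^{1/2}e(jn/r))_n$. The coherence is thus $\max_{1\le j<r}|\mu_j|$, where $\mu_j=\sum_n\mu(n)e(jn/r)$.

Put $\ell=\lceil(\beta\rho/\delta+1)/2\rceil$ and $M=r-\ell$. As $\eps\to0$, we have $\ell/(\rho r)\to\beta/2$ and $M/r\to1$, uniformly in the permitted $\rho$ and $\delta$. If $\mu$ is supported on $\{\ell,\dots,M\}$, a state concentrated at site $\ell-1$ is invisible for $2\ell-1\ge\beta\rho/\delta$ samples. It suffices to find such a $\mu$ with coherence at most $\rho$.

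Suppose that none exists. The compact convex set of attainable vectors $(\mu_j)_{1\le j<r}$ is then disjoint from the closed polydisc of radius $\rho$. Separate the two sets by a real-linear functional and evaluate it on point masses. This gives complex numbers $\gamma_j$ with $\sum_j|\gamma_j|=1$ such that
\[
f(n):=\rho+\operatorname{Re}\sum_{j=1}^{r-1}\gamma_je(jn/r)\le0
\qquad\text{for integers }\ell\le|n|\le M .
\]
Set $\omega(n)=f(n)(1-|n|/M)_+$, so that $\omega(n)\le0$ for all $|n|\ge\ell$. The function $\widehat\omega$ is a combination of translates of the Fej\'er kernel $\sin^2(\pi Mx)/(M\sin^2\pi x)$. This kernel is nonnegative, has integral one, and equals $M$ at zero. At $x=j/r$ with $1\le j<r$ it is at most $\ell^2/M$, because there $|\sin\pi Mx|=|\sin\pi\ell x|$. Hence
\[
\widehat\omega(0)\ge\rho M-\frac{\ell^2}M,
\qquad
\int_0^1|\widehat\omega|\le1+\rho .
\]
Replacing $\omega$ by its even part preserves these two bounds and the sign condition. Now define
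\[
F(x)=\widehat\omega(x/\ell)\Bigl(\frac{\sin(\pi x/\ell)}{\pi x/\ell}\Bigr)^2,
\qquad\text{so that}\qquad
\widehat F(t)=\ell\sum_n\omega(n)(1-|\ell t-n|)_+ .
\]
This function is real and even, and $\widehat F(t)\le0$ for $|t|\ge1$. The integer translates of $(\sin\pi x/\pi x)^2$ sum to one, so $\norm F_1=\ell\int_0^1|\widehat\omega|$. Eq.~\ref{eq:cms} then gives
\[
\rho M-\frac{\ell^2}M\le\cc\,\ell(1+\rho).
\]
After division by $\rho r$, the left side tends to $1$ and the right side tends to $\cc\beta/2<1$ as $\eps\to0$. This is a contradiction for small $\eps$.
\end{proof}

Cyclic advection appears in \cite[Corollary~2]{RF} as an example of perfect exchange. Theorem~\ref{thm:critical} shows that, at prescribed small coherence and separation, it is also asymptotically the worst unitary system. A gap in the array of relative length almost $2\rho/\cc$ is compatible with coherence $\rho$.

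\subsection{Optimal overhead}

Beyond the critical length, $\Lambda_L$ grows linearly. It remains to determine its deficit from $L$. Put
\[
r_\rho=\min\{r,1/\rho\},
\qquad
\Gamma_L=r_\rho\min\{1,L\delta\}.
\]

\begin{theorem}[Information deficit with optimal leading constant]
\label{thm:deficit}
For all $r\ge2$, $0<\rho\le1$, $0<\delta\le1/r$, and $L\ge1$,
\begin{equation}
L-\Lambda_L\le\frac\rho\delta\Bigl(\frac4{\pi^2}\log_+\Gamma_L+9\Bigr).
\label{eq:upper}
\end{equation}
If in addition $r\delta\le1/2$ and $\Gamma_L\ge3$, then
\begin{equation}
L-\Lambda_L\ge\frac4{\pi^2}\,\frac\rho\delta\bigl(\log\Gamma_L-\log\log\Gamma_L-6\bigr).
\label{eq:lower}
\end{equation}
\end{theorem}

\begin{proof}
Let $\eta=\max\{\delta,1/L\}$, so that $\Gamma_L=r_\rho\delta/\eta$.

For Eq.~\ref{eq:upper}, put $H=\lceil\rho/\delta\rceil$. If $H>L$, then $L<\rho/\delta$ and the claim follows from $\Lambda_L\ge0$. Otherwise let $M=L-H+1$ and
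\[
\omega=H^{-1}\,\mathbf 1_{\{0,\dots,H-1\}}*\mathbf 1_{\{0,\dots,M-1\}} .
\]
This window is admissible in Eq.~\ref{eq:window}, and $\widehat\omega(0)=M\ge L-\rho/\delta$. Write $\sigma=|\sin\pi x|$ and define
\[
S(x)=|\sin\pi Mx|,
\qquad
\Phi(x)=\frac1{(\sigma+\eta)(1+H\sigma)},
\qquad
E_U(x)=\min\Bigl\{U,\frac1{U\sigma^2}\Bigr\}.
\]
We have $|\widehat\omega|\le(S/\sigma)\min\{1,1/(H\sigma)\}$, together with the elementary relations
\[
\min\Bigl\{1,\frac1v\Bigr\}\le\frac1{1+v}+\min\Bigl\{v,\frac1v\Bigr\}\quad(v>0),
\qquad
\frac1\sigma=\frac1{\sigma+\eta}+\frac\eta{\sigma(\sigma+\eta)}.
\]
For $\norm x_{\mathbb T}\ge\delta$, also $S/\sigma\le\min\{L,1/\delta\}=1/\eta$. Combining these gives
\begin{equation}
|\widehat\omega(x)|\le S(x)\Phi(x)+E_H(x)+E_{1/\eta}(x),
\qquad\norm x_{\mathbb T}\ge\delta .
\label{eq:split}
\end{equation}

If $f\ge0$ is a nonincreasing function of $\norm x_{\mathbb T}$, separation implies
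\begin{equation}
\sum_{k\ne j}f(x_k-x_j)\le2\sum_{1\le i\le\min\{r,\,1/(2\delta)\}}f(i\delta).
\label{eq:rows}
\end{equation}
Since $\sigma\ge2\norm x_{\mathbb T}$, each of the two remainders in Eq.~\ref{eq:split} has off-diagonal row sums at most
\begin{equation}
2\int_0^\infty\min\Bigl\{U,\frac1{4U\delta^2u^2}\Bigr\}\,du=\frac2\delta .
\label{eq:remainder}
\end{equation}

For the main term, observe that $\Phi$ is a convex decreasing function of $\sin\pi x$ on $[0,1]$. It is therefore convex on that interval, and it is symmetric about $1/2$. For $n\ne0$, two integrations by parts give
\[
\int_0^1\Phi(x)\cos(2\pi nx)\,dx=\frac1{(2\pi n)^2}\int_0^1\Phi''(x)(1-\cos2\pi nx)\,dx\ge0 .
\]
Thus $\Phi$ has nonnegative, summable Fourier coefficients. The same is true of
\[
\frac2\pi-S(x)=\frac4\pi\sum_{n\ge1}\frac{\cos(2\pi nMx)}{4n^2-1}.
\]
Their product is a positive definite function. Consequently, for arbitrary frequencies,
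\begin{equation}
\sum_{j,k}|a_j||a_k|\,(S\Phi)(x_k-x_j)\le\frac2\pi\sum_{j,k}|a_j||a_k|\,\Phi(x_k-x_j).
\label{eq:positive}
\end{equation}

We estimate the row sums of $\Phi$ by Eq.~\ref{eq:rows}. The diagonal term is $1/\eta\le1/\delta$. The sum $\sum_i\Phi(i\delta)$ is covered by three ranges.
\begin{itemize}
\item For $i\le\eta/\delta$, each term is at most $1/\eta$. The total is at most $1/\delta$.
\item Indices $i>r_\rho$ occur only if $r_\rho=1/\rho$. Each term is at most $1/(H\sigma^2)\le1/(4\rho\delta i^2)$. The total is at most $1/(2\delta)$.
\item For $\eta/\delta<i\le r_\rho$, each term is at most $1/\sin(\pi i\delta)\le1+1/(\pi i\delta)$. There are at most $1/(2\delta)$ terms, so the total is at most $1/(2\delta)+(1+\log_+\Gamma_L)/(\pi\delta)$.
\end{itemize}
Every full row sum of $\Phi$ is thus at most $\delta^{-1}(\frac2\pi\log_+\Gamma_L+6)$. Inserting this bound and Eqs.~\ref{eq:split}, \ref{eq:remainder}, and~\ref{eq:positive} into Eq.~\ref{eq:window} gives
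\[
L-\Lambda_L\le\frac\rho\delta\Bigl(1+4+\frac{12}\pi+\frac4{\pi^2}\log_+\Gamma_L\Bigr),
\]
which implies Eq.~\ref{eq:upper}.

For Eq.~\ref{eq:lower}, put $n=\lfloor r_\rho\rfloor$ and $\eps=1/\log\Gamma_L<1$. For $\xi\in[\delta,(1+\eps)\delta]$, take $x_j=j\xi$, $1\le j\le r$. These frequencies have separation at least $\delta$, since $r\xi\le1$. With $D_L(x)=\sum_{t<L}e(tx)$, the Gramian has entries $G_{jk}D_L(x_k-x_j)$, where $G_{jk}=b_j^*b_k$.

Choose a Hermitian $G$ with unit diagonal such that, for distinct $j,k\le n$,
\[
|G_{jk}|\le\rho,
\qquad
G_{jk}D_L(x_k-x_j)=-\rho\,|D_L(x_k-x_j)|,
\]
and set the other off-diagonal entries to zero. Since $(n-1)\rho\le1$, this matrix is diagonally dominant. It is therefore the Gram matrix of unit signatures with coherence at most $\rho$. Testing $W_L$ on the normalized indicator of $\{1,\dots,n\}$ gives
\begin{equation}
L-\Lambda_L\ge2\rho\sum_{i=1}^{n}\Bigl(1-\frac in\Bigr)|D_L(i\xi)|
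\ge\frac{2\rho}{\pi(1+\eps)\delta}\sum_{i=1}^{n}\Bigl(1-\frac in\Bigr)\frac{|\sin\pi Li\xi|}i .
\label{eq:test}
\end{equation}

Average this inequality over $\xi$, and put $i_0=\lceil\eta/(\eps\delta)\rceil$. The quantity $Li\xi$ ranges over an interval of length $Li\eps\delta\ge i/i_0$. Counting whole periods shows that the mean of $|\sin\pi Li\xi|$ is at least $\frac2\pi(1-i_0/i)$. Moreover,
\[
\sum_{i_0\le i\le n}\frac1i\Bigl(1-\frac in\Bigr)\Bigl(1-\frac{i_0}i\Bigr)
\ge\sum_{i_0\le i\le n}\Bigl(\frac1i-\frac1n-\frac{i_0}{i^2}\Bigr)
\ge\log\frac n{i_0}-3,
\]
which also holds if the range is empty. Finally, $n/i_0\ge\eps\Gamma_L/4$ and $(\log\Gamma_L)/(1+\eps)\ge\log\Gamma_L-1$. Since $4+\log4<6$, Eq.~\ref{eq:test} yields Eq.~\ref{eq:lower}.
\end{proof}

The trapezoidal window is the smoothing used for short sums on cyclic groups by Fouvry et al.\ \cite{FKMRRS}, who obtain a logarithm of the same kind for scalar sequences. The number $4/\pi^2$ is familiar from Lebesgue constants, where $|\sin|$ is averaged along equally spaced points. No such averaging is available for arbitrary frequencies, and Eq.~\ref{eq:positive} replaces it.

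\begin{corollary}[Optimal form of the spectral-separation bound]
\label{cor:length}
For every $\tau>0$,
\begin{equation}
L^*(\tau)\le\Bigl\lceil\tau+\frac\rho\delta\Bigl(\frac4{\pi^2}\log r_\rho+9\Bigr)\Bigr\rceil .
\label{eq:final}
\end{equation}
If $r\delta\le1/2$, $r_\rho\ge3$, and $\tau\ge1/\delta$, then
\[
L^*(\tau)\ge\tau+\frac4{\pi^2}\,\frac\rho\delta\bigl(\log r_\rho-\log\log r_\rho-6\bigr).
\]
In particular, the factor $r-1$ in Eq.~\ref{eq:RF} may be replaced by $\frac4\pi\log r_\rho+9\pi$. It cannot be replaced by $c\log r_\rho+c'$ for constants $c<4/\pi$ and $c'$.
\end{corollary}

\begin{proof}
The upper bound follows from Eq.~\ref{eq:upper} and $\Gamma_L\le r_\rho$. For the lower bound, $L=L^*(\tau)$ satisfies $L\ge\Lambda_L\ge\tau\ge1/\delta$. Hence $\Gamma_L=r_\rho$, and Eq.~\ref{eq:lower} applies. The replacement in Eq.~\ref{eq:RF} follows from $\sin\pi\delta\le\pi\delta$. Its optimality follows by letting $\delta\to0$ and then $r_\rho\to\infty$.
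\end{proof}

\section{Analytical examples}
\label{sec:examples}

The following values are obtained by substitution into the theorems.

\paragraph{Case 1: Many modes with arbitrary distinct frequencies.}
Let $r=1000$ and $\rho=0.1112$. Eq.~\ref{eq:exact} holds with $k=5$ and $N=200$. Every such system is observable from $200$ samples, and some unitary system is unobservable from $199$. The Kruskal-rank argument requires $992$.

\paragraph{Case 2: Four nearly resonant modes.}
Let $r=4$ and $1/3<\rho<1/2$, so that $\nu=\nu^+=2$. At fixed $\tau\ge1$, the worst-case exchange length has order $\delta^{-2/3}$ as $\delta\to0$. The single-sensor order is $\delta^{-6/7}$, and Eq.~\ref{eq:RF} gives $\delta^{-1}$.

\paragraph{Case 3: A large incoherent array.}
Let $r=10^5$ and $\rho=10^{-2}$. The overhead in Eq.~\ref{eq:RF} exceeds $318/\delta$, and the Montgomery--Vaughan overhead is $1/\delta$. The overhead in Eq.~\ref{eq:final} is below $0.11/\delta$.

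\section{Conclusion}
\label{sec:conclusion}

Coherence shortens the required history at every scale. For distinct eigenvalues, it bounds the observability index by $1+2\rho r$ without any separation. For unitary dynamics, the worst-case index then sets the rate at which information is lost as frequencies merge, apart from finitely many values of $\rho$. For small $\rho$ and $\delta/\rho$, guarantees valid in every dimension begin at about $(2/\cc)\rho/\delta$ samples. The overhead for high information levels is larger only by a logarithmic factor, whose leading coefficient is determined by Corollary~\ref{cor:length}.

Some gaps remain. The value of $\nu(r,\rho)$ is exact on the ranges in Eq.~\ref{eq:exact} and asymptotically exact as $\rho\to0$ with $\rho r\to\infty$, but it is not determined for every pair $(r,\rho)$. The constants in Theorem~\ref{thm:short} depend on $r$ and $\rho$, and the two bounds in Theorem~\ref{thm:deficit} differ by an iterated-logarithm term. The extremal systems other than cyclic advection are complex, and the sensor count is controlled only in Theorem~\ref{thm:index}(ii). The worst case at a prescribed number of sensors is left open.

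\section*{Data and code availability}

No data or code were used.

\end{document}
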